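\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\eps}{\varepsilon}
\newcommand{\defeq}{\coloneqq}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\LGW}{\mathrm{LGW}}
\newcommand{\GGW}{\mathrm{GGW}}
\newcommand{\IGW}{\mathrm{IGW}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\Lin}{\mathsf{Lin}}
\newcommand{\F}{\mathrm F}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

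\title{The Gromov--Wasserstein distance between high-dimensional Gaussians via radial transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gromov--Wasserstein distance compares distributions that live in different Euclidean spaces. Its value between two Gaussians is not known in general, and the existing upper and lower bounds can differ by a factor of $\sqrt2$. In this work, we determine this value in high dimension, for covariances with arbitrary spectra of large stable rank. We show that the lower bound of \citet{DDS22} is exact up to a relative error of $8/r$ in the squared distance, where $r$ is the smaller stable rank. We then compute the next term. The result is a closed formula whose \emph{additive} error tends to zero for well-conditioned covariances. It is attained by the linear coupling together with a radial correction, an idea that we take from work on variational inference by \citet{GCFP26}.
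\end{abstract}

\section{Introduction}
Gromov--Wasserstein (GW) alignment \citep{Mem11,Stu12} matches two probability distributions so that pairwise distances are preserved as well as possible. In its quadratic Euclidean form, one is given $\mu$ on $\R^{d_0}$ and $\nu$ on $\R^{d_1}$, and the problem is
\begin{align}\label{eq:gw}\tag{$\mathsf{GW}$}
\GW^2(\mu,\nu)\defeq\inf_{\pi\in\Pi(\mu,\nu)}\E\bigl(\|X-X'\|^2-\|Y-Y'\|^2\bigr)^2\,,
\end{align}
where $\Pi(\mu,\nu)$ is the set of couplings and $(X,Y)$, $(X',Y')$ are independent draws from $\pi$.

For the Wasserstein distance, the Gaussian case has a closed form, which underlies a large part of its use in statistics. \citet{DDS22} asked for an analogous formula for \eqref{eq:gw}. Let $\mu$ and $\nu$ be Gaussian, and let $a,b\in\R^d_+$ list the eigenvalues of their covariances in non-increasing order, padded with zeros to a common length. These authors proved that $\LGW\le\GW\le\GGW$, where
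\begin{align*}
\LGW^2&\defeq4\Bigl(\sum_i(a_i-b_i)\Bigr)^2+4\,(\|a\|-\|b\|)^2+4\,\|a-b\|^2\,,\\
\GGW^2&\defeq4\Bigl(\sum_i(a_i-b_i)\Bigr)^2+8\,\|a-b\|^2\,.
\end{align*}
The upper bound is the cost of the best Gaussian coupling, which aligns the principal axes linearly. The lower bound comes from optimizing two competing parts of the objective separately. The bounds agree only when $a$ and $b$ are proportional, and their ratio can be as large as $\sqrt2$.

Later closed forms for Gaussians concern the variant in which distances are replaced by inner products \citep{Le22,DPKRG25}. For \eqref{eq:gw} itself, \citet{Stu12} treats rotationally invariant densities in a common space, and \citet{AACLMP23} treat spheres. A separate line of work asks whether optimal couplings are given by maps \citep{DLV25,Pre26}. To our knowledge, the two bounds above remain the best available for general Gaussians.

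Our starting point lies in variational inference. \citet{GCFP26} observe that a Gaussian approximation often has the wrong radial profile, and they repair it by adding a radial transport map. Their guarantees are essentially free of the dimension, because the norm of a standard Gaussian fluctuates on a scale of order one. The linear coupling in \eqref{eq:gw} has a defect of the same kind: it aligns directions optimally, but it does not match $\|X\|$ with $\|Y\|$.

\subsection{Contributions}
We show that a radial correction removes this defect at a dimension-free price, and we compute that price exactly in the limit. For non-zero $a$ and $b$, put
\begin{align*}
u\defeq a/\|a\|\,,\qquad v\defeq b/\|b\|\,,\qquad\eps\defeq u_1\vee v_1\,.
\end{align*}
Thus $\eps^{-2}$ is the smaller of the stable ranks $\|\Sigma\|_\F^2/\|\Sigma\|_\op^2$ of the two covariances.

In Section~\ref{sec:results}, we state our results. Theorem~\ref{thm:first} gives $\GW^2\le(1+8\eps^2)\,\LGW^2$ in every dimension. Our main result, Theorem~\ref{thm:main}, is the formula
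\begin{align*}
\GW^2=\LGW^2+\frac{16}9\,\|a\|\,\|b\|\,\Bigl(\sum_i(v_i^3-u_i^3)\Bigr)^2+8R+o\bigl(\eps^2\|a\|\,\|b\|\bigr)\,,
\end{align*}
where, with $M=\diag(a_ib_i)$,
\begin{align*}
R=\tr M-\ip v{Mu}-\|(I-vv^\top)\,M\,(I-uu^\top)\|_*\,.
\end{align*}
For well-conditioned covariances the error is $o(1)$, whereas the gap between the earlier bounds is typically of order $d$. Theorem~\ref{thm:general} shows that the decoupling behind the leading term persists when one marginal is strongly log-concave and the other is arbitrary.

In Section~\ref{sec:coupling}, we construct the coupling that attains the formula and explain why no other coupling does better. The second part is the main difficulty, since \eqref{eq:gw} is non-convex and a competitor need not respect the eigenbases. In Section~\ref{sec:example}, we evaluate the formula on an example. Complete proofs are in the appendices. Our formula is asymptotic, and we do not obtain a closed form in a fixed dimension.

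\subsection*{Notation}
We write $\rho\defeq\cN(0,I)$. The Euclidean norm is $\|\cdot\|$, the entrywise product is $\odot$, and $\mathbf 1$ is the all-ones vector. The Frobenius, operator and nuclear norms are $\|\cdot\|_\F$, $\|\cdot\|_\op$ and $\|\cdot\|_*$, and $B_{i\cdot}$ is the $i$-th row of $B$. For a unit vector $u$ we set $P_u\defeq I-uu^\top$. The projection onto the first $p$ coordinates is $I_p$, and $W_2$ is the $2$-Wasserstein distance. Constants hidden in $\lesssim$ are universal, and those in $\cO(\cdot)$ never depend on the dimension.

\section{Background}
\subsection{Primer on Gromov--Wasserstein alignment}
Since \eqref{eq:gw} is invariant under isometries, we always take $\mu$ and $\nu$ to be centered, with finite fourth moments. Given a coupling, let $Z\defeq\|X\|^2-\|Y\|^2$. Then
\begin{align*}
\|X-X'\|^2-\|Y-Y'\|^2=Z+Z'-2\,(\ip X{X'}-\ip Y{Y'})\,.
\end{align*}
After squaring, the cross term has mean zero by centering. The cost of the coupling is therefore
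\begin{align}\label{eq:split}
4\,(\E Z)^2+2\Var Z+4\,\E\bigl(\ip X{X'}-\ip Y{Y'}\bigr)^2\,;
\end{align}
see \citet{Vay20} and \citet{DDS22}. The first term is fixed by the marginals, and the second sees only the two radii. The infimum of the last expectation over couplings is the squared inner-product GW distance, denoted $\IGW^2(\mu,\nu)$.

\subsection{Radial corrections in high dimension}\label{sec:radial}
The following picture motivates our construction and is not used in the proofs. A radial map $x\mapsto\psi(\|x\|)\,x/\|x\|$ with $\psi$ increasing can place $\|x\|$ anywhere in its typical range while moving $x$ by only $\cO(1)$. However, the marginals in \eqref{eq:gw} are fixed, and the only such map that preserves $\rho$ is the identity.

Two radii are enough to get around this. Split $\R^{2n}$ into two blocks of size $n$. Under $\rho$, the block radii are increasing functions of independent standard Gaussians $g_1,g_2$, and they are close to $\sqrt n+g_k/\sqrt2$. Rotate $(g_1,g_2)$ and keep the direction within each block. This preserves $\rho$ exactly and moves each point by $\cO(1)$, but it can turn the fluctuation of one weighted squared radius into that of another. Thus it can change the second term of \eqref{eq:split} by order $n$, while it changes the third only by order one.

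\section{Setup and theoretical results}\label{sec:results}
Except in Section~\ref{sec:general}, $\mu$ and $\nu$ are Gaussian and $a,b,u,v,\eps$ are as above, with $d\ge2$. For a coupling $(\xi,\eta)$ of $\rho$ with itself, let $K\defeq\E\,\xi\eta^\top$ and define
\begin{align*}
\Rad\defeq\E\bigl(f_u(\xi)-f_v(\eta)\bigr)^2\,,\qquad
\Lin\defeq\ip uv-\sum_{i,j}u_iv_jK_{ij}^2\,,\qquad
\text{where }f_c(x)\defeq\sum_ic_i\,(x_i^2-1)\,.
\end{align*}
These measure the radial mismatch and the loss of linear alignment.

\begin{lemma}[Reduction]\label{lem:reduction}
Every coupling satisfies $0\le\Lin\le\sum_iu_iv_i\,\E(\xi_i-\eta_i)^2$, and
\begin{align*}
\GW^2=\LGW^2+\|a\|\,\|b\|\,\inf_{\Pi(\rho,\rho)}\,(2\,\Rad+8\,\Lin)\,.
\end{align*}
\end{lemma}

The proof is in Appendix~\ref{app:reduction}. The choice $\eta=\xi$ has $\Lin=0$ and $\Rad=2\|u-v\|^2$, in agreement with the identity $\GGW^2-\LGW^2=4\|a\|\|b\|\|u-v\|^2$.

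\subsection{A dimension-free estimate}
Our first result places $\GW^2$ near the bottom of the known interval.

\begin{theorem}[Tightness of the lower bound]\label{thm:first}
For all Gaussians with non-zero covariances,
\begin{align*}
\LGW^2\le\GW^2\le\LGW^2+8\eps^2\,(\GGW^2-\LGW^2)\le(1+8\eps^2)\,\LGW^2\,.
\end{align*}
\end{theorem}

The proof is in Appendix~\ref{app:first}.

\begin{remark}
The correlation of $\|X\|^2$ and $\|Y\|^2$ equals $1-\Rad/4$. Hence every optimal coupling makes it at least $1-8\eps^2(1-\ip uv)$. Under the linear coupling it is only $\ip uv$.
\end{remark}

\subsection{The distance up to vanishing error}
The next term involves the cheapest rotation that takes $u$ to $v$. For a diagonal matrix $M=\diag(m_i)\succeq0$ and arbitrary unit vectors $u,v$, define
\begin{align*}
R(M;u,v)\defeq\min\bigl\{\tr\bigl(M(I-\Theta)\bigr)\ :\ \|\Theta\|_\op\le1\,,\ \Theta u=v\bigr\}\,.
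\end{align*}

\begin{prop}[Cost of a rotation]\label{prop:R}
The minimum is attained at an orthogonal $\Theta$ for which $P_vMP_u=\Theta H$ with $H\succeq0$. Its value is
\begin{align}
R(M;u,v)&=\tr M-\ip v{Mu}-\|P_vMP_u\|_*\label{eq:Rnuc}\\
&=-\ip v{Mu}-\frac1\pi\int_0^\infty\log\bigl(p_u(t)\,p_v(t)+q(t)^2\bigr)\dd t\,,\label{eq:Rint}
\end{align}
where $p_w(t)\defeq\sum_iw_i^2\,t^2/(t^2+m_i^2)$ and $q(t)\defeq\sum_iu_iv_i\,tm_i/(t^2+m_i^2)$. Moreover, there is a universal non-decreasing function $\omega$ with $\omega(0+)=0$ such that, for diagonal $0\preceq M,M'\preceq2I$,
\begin{align*}
|R(M;u,v)-R(M';u',v')|\le\omega\bigl(\|M-M'\|_\op+\|u-u'\|+\|v-v'\|\bigr)\,.
\end{align*}
\end{prop}

See Appendix~\ref{app:R} for the proof. We can now state the main result.

\begin{theorem}[Value of the distance]\label{thm:main}
Let $\Delta\defeq\sum_i(v_i^3-u_i^3)$. As $\eps\to0$, uniformly in $d$, $a$ and $b$,
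\begin{align*}
\GW^2=\LGW^2+\frac{16}9\,\|a\|\,\|b\|\,\Delta^2+8\,R\bigl(\diag(a\odot b);u,v\bigr)+o\bigl(\eps^2\|a\|\,\|b\|\bigr)\,.
\end{align*}
In particular, if the eigenvalues are bounded and $\|a\|^2,\|b\|^2\ge cd$ for a fixed $c>0$, then the error is $o(1)$ as $d\to\infty$.
\end{theorem}

The first correction arises because $\|X\|^2$ and $\|Y\|^2$ differ in skewness, so they cannot be perfectly correlated. The second is the price of the radial correction.

\subsection{Beyond Gaussian marginals}\label{sec:general}
For general centered $\mu$ and $\nu$, let $\tilde\mu$ and $\tilde\nu$ be the laws of $\|X\|^2-\E\|X\|^2$ and $\|Y\|^2-\E\|Y\|^2$. Minimizing the terms of \eqref{eq:split} one at a time gives the lower bound
\begin{align*}
\mathcal L^2\defeq4\,\bigl(\E\|X\|^2-\E\|Y\|^2\bigr)^2+2\,W_2^2(\tilde\mu,\tilde\nu)+4\,\IGW^2(\mu,\nu)\,.
\end{align*}

\begin{theorem}[Decoupling]\label{thm:general}
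Let $\mu$ be any centered measure with finite fourth moment, in any dimension. Let $\nu\propto\exp(-V)$ be a centered measure on $\R^d$ with $\nabla^2V\succeq\ell I$, $\ell>0$. Then
\begin{align*}
0\le\GW(\mu,\nu)-\mathcal L\lesssim\ell^{-1}\sqrt{\log(2d)}\,.
\end{align*}
\end{theorem}

For comparison, the natural scale of both $W_2(\tilde\mu,\tilde\nu)$ and $\IGW$ is $\sqrt d/\ell$. The proof is in Appendix~\ref{app:general}.

\section{Align then rescale}\label{sec:coupling}
By Lemma~\ref{lem:reduction}, we must move $\xi$ as little as possible while turning $f_u$ into $f_v$. Two questions remain:
\begin{itemize}
\item How can we rotate the radii when the spectra have no block structure?
\item Could a coupling of an entirely different form be cheaper?
\end{itemize}

\subsection{Proposed coupling}
We treat every coordinate as its own block and work with the centered squared radii $z\defeq x\odot x-\mathbf 1$. The following flows change only these radii.

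\begin{lemma}[Rescalings that preserve $\rho$]\label{lem:flow}
For $t\in[0,1]$, let $\Xi_t(z)$ be an antisymmetric matrix that is affine in $z$, with coefficients continuous in $t$. Put
\begin{align*}
\Psi_{t,i}(z)\defeq\sum_j\bigl(\Xi_{t,ij}(z)\,z_j-2\,(1+z_j)\,\partial_{z_j}\Xi_{t,ij}(z)\bigr)\,.
\end{align*}
Then there is a random absolutely continuous curve $(x_t)$, with $x_t\sim\rho$ for every $t$, that solves
\begin{align}\label{eq:flow}
\dot x_t=\tfrac12\,x_t\odot\Psi_t(z_t)\,,\qquad\text{and hence}\qquad\dot z_t=(\mathbf 1+z_t)\odot\Psi_t(z_t)\,.
\end{align}
\end{lemma}

For a constant $\Xi=\Omega$ we have $\Psi(z)=\Omega z$, and \eqref{eq:flow} is a conservative Lotka--Volterra system. The invariance of products of gamma laws for such systems goes back to \citet{Ker57}. Taking $e^\Omega$ to be the planar rotation from $u$ to $v$ already proves Theorem~\ref{thm:first}.

For Theorem~\ref{thm:main} we need a better rotation and one more term. Fix $\delta\in(0,1)$ and let $M\defeq\eps^{-2}\diag(u\odot v)$, so that $0\preceq M\preceq I$.
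\begin{enumerate}
\item Let $\Theta$ be the orthogonal minimizer for $R(M+\delta I;u,v)$ from Proposition~\ref{prop:R}. We will see that $\det\Theta=1$. Write $\Theta=e^\Omega$ with $\Omega$ antisymmetric and $\|\Omega\|_\op\le\pi$.
\item Set $c_t\defeq e^{t\Omega}u$ and $C_t\defeq\diag(c_t)$, and define
\begin{align*}
Q_t\defeq\tfrac12\,(C_t\Omega-\Omega C_t)\,,\qquad N_t\defeq-(I-c_tc_t^\top)\,Q_t\,(I+c_tc_t^\top)\,.
\end{align*}
\item Run \eqref{eq:flow} with $\Xi_t(z)\defeq\Omega+c_t(N_tz)^\top-(N_tz)\,c_t^\top$, and return $(\xi,\eta)\defeq(x_0,x_1)$.
\end{enumerate}

\subsection{Approximation guarantees}
\begin{prop}[Cost of the proposed coupling]\label{prop:upper}
The coupling above satisfies
\begin{align*}
\Rad\le\tfrac89\,\Delta^2+\cO(\eps^3)\,,\qquad\Lin\le\eps^2\bigl(R(M;u,v)+\omega(\delta)\bigr)+\cO(\eps^3)\,,
\end{align*}
with implied constants that depend only on $\delta$.
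\end{prop}

The idea is that $\ip{c_t}{z_t}$ interpolates between $f_u(\xi)$ and $f_v(\eta)$ and is nearly conserved. Without $N_t$, its derivative would be the quadratic form $\ip z{Q_tz}$, which has size $\eps$. The term $N_t$ cancels all of this form except for a function of $\ip{c_t}{z_t}$ itself, and it costs a negligible displacement. What remains is the Cornish--Fisher correction for skewness. The details are in Appendix~\ref{app:upper}.

\subsection{Optimality guarantees}
\begin{prop}[Cost of any coupling]\label{prop:lower}
Consider any sequence of pairs $(u,v)$ and couplings with $\eps\to0$ and $\Rad+\Lin=\cO(\eps^2)$. Then
\begin{align*}
\Rad\ge\tfrac89\,\Delta^2-o(\eps^2)\,,\qquad\Lin\ge\eps^2R(M;u,v)-o(\eps^2)\,.
\end{align*}
\end{prop}

The first bound follows by comparing third moments. For the second, we write $\Lin$ as an average of non-negative deficits, one for each pair of spectral cutoffs. When these deficits are bounded, the two flags of eigenspaces are almost nested. This lets us build common blocks for $\xi$ and $\eta$. In each block the displacement is at least the change of radius, and $\Rad\to0$ forces the block radii to undergo a contraction that takes $u$ to $v$. See Appendix~\ref{app:lower}.

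\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take any sequence of instances with $\eps\to0$. By Theorem~\ref{thm:first}, the infimum in Lemma~\ref{lem:reduction} is at most $64\eps^2$. So Proposition~\ref{prop:lower} applies to couplings that come within $\eps^3$ of it. Combining it with Proposition~\ref{prop:upper} and letting $\delta\to0$ last, we find that the infimum equals $\frac{16}9\Delta^2+8\eps^2R(M;u,v)+o(\eps^2)$. Finally, $\|a\|\|b\|\,\eps^2R(M;u,v)=R(\diag(a\odot b);u,v)$ by homogeneity.
\end{proof}

\section{Example}\label{sec:example}
Let $d=3n$. Give $\mu$ the eigenvalues $4,4,1$ and $\nu$ the eigenvalues $5,2,2$, each repeated $n$ times. The traces agree and so do the Frobenius norms, so the earlier bounds read $24n\le\GW^2\le48n$. Theorem~\ref{thm:first} gives $\GW^2\le24n+146$ for every $n$.

By \eqref{eq:Rint}, the term $R$ does not depend on $n$, so we compute it with $M=\diag(20,8,2)$. Here $\ip v{Mu}=156/11$. The two non-zero singular values of $P_vMP_u$ have product $\det(M)\ip u{M^{-1}v}=320/11$, and their squares add up to $16064/121$. Their sum is thus $152/11$, and $R=2$. Since $\|a\|\|b\|\Delta^2=16/121$, Theorem~\ref{thm:main} yields
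\begin{align*}
\GW^2=24n+16+\frac{256}{1089}+o(1)\,.
\end{align*}
In particular $\GGW/\GW\to\sqrt2$, which is the largest ratio that the bounds of \citet{DDS22} allow.

\section{Conclusion}
We computed the quadratic Gromov--Wasserstein distance between Gaussians of large stable rank, with an additive error that vanishes in the well-conditioned case. Linear alignment together with a radial correction is optimal to this precision. We have not quantified the $o(\cdot)$ term in Theorem~\ref{thm:main}, and it would be interesting to find its true order. The case in which a few eigenvalues dominate the Frobenius norm is also left open.

\appendix

\section{Omitted proofs from Section~\ref{sec:results}}

\subsection{Proof of Lemma~\ref{lem:reduction}}\label{app:reduction}
After isometries, $\mu=\cN(0,\diag(a))$ and $\nu=\cN(0,\diag(b))$ on $\R^d$. Their couplings are exactly the laws of $X_i=\sqrt{a_i}\,\xi_i$, $Y_i=\sqrt{b_i}\,\eta_i$, where $(\xi,\eta)$ couples $\rho$ with itself. (Fill in the degenerate coordinates with independent Gaussians.) Since $f_u(\xi)$ and $f_v(\eta)$ are centered with variance $2$,
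\begin{align*}
2\Var Z&=2\,\E\bigl(\|a\|f_u(\xi)-\|b\|f_v(\eta)\bigr)^2=4\,(\|a\|-\|b\|)^2+2\,\|a\|\|b\|\,\Rad\,,\\
\E\bigl(\ip X{X'}-\ip Y{Y'}\bigr)^2&=\|a\|^2+\|b\|^2-2\sum_{i,j}a_ib_jK_{ij}^2=\|a-b\|^2+2\,\|a\|\|b\|\,\Lin\,.
\end{align*}
Substituting into \eqref{eq:split} gives the formula.

Cauchy--Schwarz gives $\|K\|_\op\le1$. The matrix $I_pKI_q$ has rank at most $p\wedge q$, so
\begin{align*}
D(p,q)\defeq p\wedge q-\|I_pKI_q\|_\F^2\ge0\,.
\end{align*}
Write $u_i=\int_0^\infty\mathbf 1_{u_i>s}\dd s$, and likewise for $v_j$. Both vectors are sorted, so
\begin{align}\label{eq:layer}
\Lin=\int_0^\infty\!\!\int_0^\infty D\bigl(\#\{i:u_i>s\},\,\#\{j:v_j>s'\}\bigr)\dd s\dd s'\ge0\,.
\end{align}
For the upper bound, drop the terms $i\ne j$ and use $1-K_{ii}^2\le2(1-K_{ii})=\E(\xi_i-\eta_i)^2$.\qed

\subsection{Proof of Proposition~\ref{prop:R}}\label{app:R}
If $\|\Theta\|_\op\le1$ and $\Theta u=v$, then $\ip{\Theta^\top v}u=1$, and so $\Theta^\top v=u$. Hence $\Theta=vu^\top+P_v\Theta P_u$, and
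\begin{align*}
\tr(M\Theta)=\ip v{Mu}+\ip{P_vMP_u}\Theta_\F\le\ip v{Mu}+\|P_vMP_u\|_*\,.
\end{align*}
Equality holds when $\Theta$ acts on $u^\perp$ as the isometry in a polar decomposition of $P_vMP_u:u^\perp\to v^\perp$. This proves the first claim and \eqref{eq:Rnuc}.

For \eqref{eq:Rint} we use the integral device of \citet{CJ49}. Let $A\defeq P_vMP_u$ and $B\defeq t^2I+M^2-(Mv)(Mv)^\top\succ0$. Then $t^2I+A^\top A=t^2uu^\top+P_uBP_u$, and this matrix has determinant $t^2\det(B)\ip u{B^{-1}u}$. The rank-one update formulas give
\begin{align*}
\det B=p_v(t)\det(t^2I+M^2)\,,\qquad t^2\ip u{B^{-1}u}=p_u(t)+q(t)^2/p_v(t)\,.
\end{align*}
Therefore $\det(t^2I+A^\top A)/\det(t^2I+M^2)=p_up_v+q^2$. Take logarithms and apply $\int_0^\infty\log(1+\sigma^2/t^2)\dd t=\pi\sigma$ to each singular value of $A$ and of $M$. This gives \eqref{eq:Rint}.

By Cauchy--Schwarz, $q^2\le p_u(1-p_v)$. So for $M\preceq2I$,
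\begin{align*}
(1+4/t^2)^{-2}\le p_up_v+q^2\le1\,.
\end{align*}
The integrand in \eqref{eq:Rint} is thus dominated by the integrable function $2\log(1+4/t^2)$. For $t$ in a compact subset of $(0,\infty)$, it is Lipschitz in $(M,u,v)$ for the stated norms, with a dimension-free constant. The same is true of $\ip v{Mu}$. The existence of $\omega$ follows.\qed

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
The lower bound is immediate from \eqref{eq:split}. For the upper bound, we use three standard facts about $\nu$ \citep{OV00,BGL14}. Its covariance is at most $\ell^{-1}I$; it satisfies $\E\|Y\|^8\lesssim d^4/\ell^4$; and $W_2^2(\nu',\nu)\le2\ell^{-1}\,\mathrm{KL}(\nu'\,\|\,\nu)$ for every $\nu'$.

Let $(X,Y)$ be any coupling. Let $q_\mu$ and $q_\nu$ be the quantile functions of $\|X\|^2$ and $\|Y\|^2$, and let $F_\nu$ be the distribution function of $\|Y\|^2$, which is continuous. On an enlarged space, choose a uniform variable $U$ with $\|X\|^2=q_\mu(U)$. Split $(0,1)$ into $n\defeq(2d)^4$ equal intervals $J_k$.

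The law of $Y$ given $U\in J_k$ has density at most $n$ with respect to $\nu$. So does the law $\nu(\,\cdot\mid F_\nu(\|y\|^2)\in J_k)$. Each is therefore within $\sqrt{2\ell^{-1}\log n}$ of $\nu$ in $W_2$. Couple these two laws optimally for each $k$, and glue. We obtain $\hat Y\sim\nu$ with $\E\|Y-\hat Y\|^2\le8\ell^{-1}\log n$, such that $\hat U\defeq F_\nu(\|\hat Y\|^2)$ lies in the same interval as $U$. The covariance bound gives
\begin{align*}
\|\ip{\hat Y}{\hat Y'}-\ip Y{Y'}\|_{L^2}\le\|\ip{\hat Y-Y}{\hat Y'}\|_{L^2}+\|\ip Y{\hat Y'-Y'}\|_{L^2}\lesssim\ell^{-1}\sqrt{\log n}\,.
\end{align*}
Next, put $T\defeq d^2/\ell$. The oscillations of $q_\nu\wedge T$ on the intervals $J_k$ sum to at most $T$, and $(q_\nu-T)_+\le q_\nu^2/T$. Hence
\begin{align*}
\|q_\nu(U)-q_\nu(\hat U)\|_{L^2}\le T/\sqrt n+2\,(\E\|Y\|^8)^{1/2}/T\lesssim\ell^{-1}\,.
\end{align*}
The standard deviation of $q_\mu(U)-q_\nu(U)$ is $W_2(\tilde\mu,\tilde\nu)$. So that of $\|X\|^2-\|\hat Y\|^2$ is at most $W_2(\tilde\mu,\tilde\nu)+\cO(\ell^{-1})$. Apply \eqref{eq:split} to $(X,\hat Y)$, use the triangle inequality in $\R^3$, and let the inner-product cost of $(X,Y)$ tend to $\IGW^2$.\qed

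\section{Omitted proofs from Section~\ref{sec:coupling}}
We use the following facts for $x\sim\rho$. For polynomials in $x$ of degree at most $6$, the $L^2$, $L^4$ and $L^6$ norms agree up to universal constants, by hypercontractivity \citep[Chapter~5]{Jan97}. The $z_i$ are independent and centered, with second, third and fourth cumulants $2$, $8$ and $48$. Consequently, for a unit vector $c$ and any matrix $B$,
\begin{align}\label{eq:moments}
\E f_c^2=2\,,\qquad\E f_c^3=8\sum_ic_i^3\,,\qquad\E(f_c^2-2)^2=8+48\sum_ic_i^4\,,\qquad\|\ip z{Bz}-2\tr B\|_{L^2}\lesssim\|B\|_\F\,.
\end{align}

\subsection{Proof of Lemma~\ref{lem:flow}}
Identify $\rho$ with its density and put $S_{ij}\defeq-\frac12x_ix_j\Xi_{ij}$. Since $\Xi_{ii}=0$,
\begin{align*}
\sum_j\partial_{x_j}(\rho S_{ij})=-\tfrac12\,\rho\,x_i\sum_j\bigl((1-x_j^2)\,\Xi_{ij}+2x_j^2\,\partial_{z_j}\Xi_{ij}\bigr)=\tfrac12\,\rho\,x_i\Psi_i\,.
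\end{align*}
As $S$ is antisymmetric, the field $w_t\defeq\frac12x\odot\Psi_t$ satisfies $\operatorname{div}(\rho w_t)=0$. Thus the constant curve $t\mapsto\rho$ solves the continuity equation with velocity $w_t$, and $\int_0^1\!\int\|w_t\|^2\dd\rho\dd t<\infty$. The superposition principle \citep[Theorem~8.2.1]{AGS08} states that any such solution is the family of time marginals of a probability measure on integral curves of $w_t$.\qed

\subsection{Proof of Theorem~\ref{thm:first}}\label{app:first}
The first inequality follows from Lemma~\ref{lem:reduction}, and the last from $\GGW^2\le2\,\LGW^2$. For the middle one we may assume $u\ne v$. Write $v=u\cos\theta+w\sin\theta$, with $w\perp u$ a unit vector and $0<\theta<\pi/2$. Let $\Omega\defeq\theta\,(wu^\top-uw^\top)$, so that $\|\Omega\|_\F^2=2\theta^2$ and
\begin{align*}
c_t\defeq e^{t\Omega}u=\frac{\sin((1-t)\theta)\,u+\sin(t\theta)\,v}{\sin\theta}\,.
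\end{align*}
The two coefficients sum to at most $1/\cos(\theta/2)$, so the entries of $c_t$ lie in $[0,\sqrt2\,\eps]$.

Run \eqref{eq:flow} with $\Xi=\Omega$, and let $(\xi,\eta)=(x_0,x_1)$. By antisymmetry,
\begin{align*}
\frac{\mathrm d}{\mathrm dt}\ip cz=\ip{\Omega c}z+\ip c{\Omega z}+\sum_{i,j}c_i\Omega_{ij}z_iz_j=\sum_{i<j}(c_i-c_j)\,\Omega_{ij}\,z_iz_j\,.
\end{align*}
Because $x_t\sim\rho$, the products $z_iz_j$ with $i<j$ are orthogonal and have second moment $4$. The right-hand side therefore has second moment at most $4\cdot2\eps^2\cdot\theta^2$. Integrating in $t$ gives $\Rad\le8\eps^2\theta^2$.

Since $(\Omega z)_i$ does not depend on $x_i$, we also have $\E\|\dot x_t\|^2=\frac14\cdot2\|\Omega\|_\F^2=\theta^2$. Hence $\E\|\xi-\eta\|^2\le\theta^2$, and Lemma~\ref{lem:reduction} gives $\Lin\le\eps^2\theta^2$. Finally, $\|u-v\|=2\sin(\theta/2)$ implies $\theta^2\le\frac{\pi^2}8\|u-v\|^2$, so
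\begin{align*}
2\,\Rad+8\,\Lin\le24\,\eps^2\theta^2\le8\eps^2\cdot4\|u-v\|^2\,.
\end{align*}
Multiplying by $\|a\|\|b\|$ completes the proof.\qed

\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
In this proof, $\cO(\cdot)$ depends only on $\delta$ and is uniform in $t$.

\textbf{Step 1: The rotation is spread over many coordinates.}
Let $M_\delta\defeq M+\delta I$, so that $P_vM_\delta P_u=\Theta H$ with $H\succeq0$. Work in positively oriented orthonormal bases that begin with $u$ and with $v$. The cofactor formula gives
\begin{align*}
\det\bigl(\Theta\,(uu^\top+H)\bigr)=\det(vu^\top+P_vM_\delta P_u)=\det(M_\delta)\,\ip u{M_\delta^{-1}v}\,.
\end{align*}
This is positive, because $u,v\ge0$ and $u_1v_1>0$. Hence $\det\Theta=1$, and $\Omega$ exists.

Let $B\defeq\Theta H-M_\delta=-vv^\top M_\delta-M_\delta uu^\top+\ip v{M_\delta u}\,vu^\top$. The norms of its $i$-th row and its $i$-th column add up to at most $6(u_i+v_i)$. Transposing the definition of $B$ gives $H=M_\delta\Theta+B^\top\Theta$. As in the perturbation theory of polar factors \citep{Li95}, we obtain a Sylvester equation:
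\begin{align*}
(\Theta-I)\,H+M_\delta\,(\Theta-I)=B-B^\top\Theta\,.
\end{align*}
The $i$-th row of the left-hand side is $(\Theta-I)_{i\cdot}\,(H+(M_\delta)_{ii}I)$. So $\|(\Theta-I)_{i\cdot}\|\le6(u_i+v_i)/\delta$. Checking on each invariant plane shows that $\Omega\Omega^\top\preceq\frac{\pi^2}4(\Theta-I)(\Theta-I)^\top$. Therefore
\begin{align*}
\|\Omega\|_\F=\cO(1)\,,\qquad\max_i\|\Omega_{i\cdot}\|=\cO(\eps)\,.
\end{align*}
From $\dot c=\Omega c$ and $\|c\|=1$ we get $\|c_t\|_\infty=\cO(\eps)$. It follows that $\|Q_t\|_\F$ and $\|N_t\|_\F$ are $\cO(\eps)$. Also, by Proposition~\ref{prop:R},
\begin{align}\label{eq:nearopt}
\tr\bigl(M(I-\Theta)\bigr)\le R(M_\delta;u,v)\le R(M;u,v)+\omega(\delta)\,.
\end{align}

\textbf{Step 2: Control the radial mismatch.}
We drop the subscript $t$, and set $s\defeq\ip cz$ and $\alpha\defeq\ip c{Qc}=\cO(\eps)$. The matrix $Q$ is symmetric with zero diagonal, and
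\begin{align*}
Q+N=\alpha\,cc^\top+(cc^\top Q-Qcc^\top)\,.
\end{align*}
The bracket is antisymmetric. Thus $\ip z{(Q+N)z}=\alpha s^2$, $N_{jj}=\alpha c_j^2$, and $\tr N=\alpha$. Note also that $c^\top N=0$. Put
\begin{align*}
\zeta\defeq\sum_jc_j^2z_j\,,\qquad\beta\defeq\ip z{Nz}-2\alpha-2\alpha\zeta\,.
\end{align*}
Both are $\cO(\eps)$ in $L^4$, by \eqref{eq:moments}. The field of Lemma~\ref{lem:flow} is
\begin{align*}
\Psi=\Omega z+\Psi^\circ\,,\qquad\Psi^\circ\defeq\beta c-s\,Nz+2NC(\mathbf 1+z)\,.
\end{align*}
Since $\ip c{\Psi^\circ}=\beta$ and $\ip{Cz}{\Omega z}=\ip z{Qz}$, we find that
\begin{align*}
\dot s&=\ip z{Qz}+\beta+\ip{Cz}{\Psi^\circ}\\
&=\alpha\,(s^2-2)-2\alpha\zeta+\beta\zeta-s\,\ip z{CNz}+2\ip z{CNc}+2\ip z{CNCz}\,.
\end{align*}
The matrices $CN$ and $CNC$ have Frobenius norm $\cO(\eps^2)$. Their traces are $\alpha\sum_jc_j^3$ and $\alpha\sum_jc_j^4$, which are also $\cO(\eps^2)$. By \eqref{eq:moments} and H\"older's inequality,
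\begin{align*}
\dot s=\alpha\,(s^2-2)+\cO(\eps^2)\qquad\text{in }L^2\,.
\end{align*}
In particular $\dot s$, a polynomial of degree at most $6$ in $x_t$, is $\cO(\eps)$ in $L^4$. So $s_t^2-s_0^2=\cO(\eps)$ in $L^2$. Moreover, $\alpha=\sum_ic_i^2(\Omega c)_i=\frac13\frac{\mathrm d}{\mathrm dt}\sum_ic_i^3$. Integrating in $t$,
\begin{align*}
f_v(\eta)-f_u(\xi)=s_1-s_0=\tfrac13\,\Delta\,(s_0^2-2)+\cO(\eps^2)\qquad\text{in }L^2\,.
\end{align*}
As $|\Delta|\le\eps$, \eqref{eq:moments} gives $\Rad=\frac89\Delta^2+\cO(\eps^3)$.

\textbf{Step 3: Linearize the flow.}
For a random vector $y$, write $\tn y^2\defeq\sum_i\|y_i\|_{L^4}^2$. The estimates above give $\tn{\Psi^\circ}=\cO(\eps)$ and $\tn{\dot x_t}=\cO(1)$. We have
\begin{align*}
\dot z=\Omega z+g\,,\qquad g\defeq z\odot\Omega z+(\mathbf 1+z)\odot\Psi^\circ\,.
\end{align*}
For a fixed vector $w$, the matrix $\diag(w)\,\Omega$ has zero trace and Frobenius norm $\cO(\eps\|w\|)$. Hence $\ip wg=\cO(\eps\|w\|)$ in $L^2$, and therefore in $L^4$. Duhamel's formula reads
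\begin{align*}
\Omega z_t-\Omega e^{t\Omega}z_0=\int_0^t\Omega e^{(t-\tau)\Omega}g_\tau\dd\tau\,.
\end{align*}
Taking for $w$ the rows of $\Omega e^{(t-\tau)\Omega}$, we get $\tn{\Omega z_t-\Omega e^{t\Omega}z_0}=\cO(\eps)$. Also,
\begin{align*}
\E\|(x_t-x_0)\odot\Omega z_t\|^2\le\tn{x_t-x_0}^2\,\max_i\|(\Omega z_t)_i\|_{L^4}^2=\cO(\eps^2)\,.
\end{align*}
So $\dot x_t=\frac12\,x_0\odot\Omega e^{t\Omega}z_0+\cO(\eps)$ in $L^2$. Integrating in $t$,
\begin{align*}
\eta-\xi=\tfrac12\,\xi\odot(\Theta-I)\,z_0+\cO(\eps)\qquad\text{in }L^2\,.
\end{align*}

\textbf{Step 4: Complete the proof.}
We have $\E\,\xi_i^2(\xi_i^2-1)^2=10$ and $\|(\Theta-I)_{i\cdot}\|^2=2(1-\Theta_{ii})$. Hence the $i$-th coordinate of the main term has second moment $(1-\Theta_{ii})+2(1-\Theta_{ii})^2$. By Step~1, the numbers $1-\Theta_{ii}$ are $\cO(\eps^2)$ and their sum is $\cO(1)$. Lemma~\ref{lem:reduction} now gives
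\begin{align*}
\eps^{-2}\,\Lin\le\sum_iM_{ii}\,\E(\xi_i-\eta_i)^2=\tr\bigl(M(I-\Theta)\bigr)+\cO(\eps)\,,
\end{align*}
and we conclude with \eqref{eq:nearopt}.\qed

\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
We begin with $\Rad$. Write $f\defeq f_u(\xi)$ and $f'\defeq f_v(\eta)$. Both are centered, so \eqref{eq:moments} gives
\begin{align*}
8\Delta=\E(f'^3-f^3)=\E\Bigl[(f'-f)\,\Bigl(\tfrac32(f^2-2)+\tfrac32(f'^2-2)-\tfrac12(f'-f)^2\Bigr)\Bigr]\,.
\end{align*}
The difference $f'-f$ tends to zero in $L^2$ and is bounded in $L^6$, so it tends to zero in $L^4$. By Cauchy--Schwarz, $8|\Delta|\le\sqrt{\Rad}\,(3\sqrt8+o(1))$. Since $|\Delta|\le\eps$, this proves the first claim.

We turn to $\Lin$. Let $n\defeq\eps^{-2}$, $\hat u\defeq u/\eps$ and $\hat v\defeq v/\eps$. These vectors have entries in $[0,1]$ and squared norm $n$, and $M=\diag(\hat u\odot\hat v)$. Appending a coordinate changes none of $\Rad$, $\Lin$ and $R$, so we may assume $u_d=v_d=0$.

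Fix $h\in(0,1)$. Below, $\cO(\cdot)$ and $o(\cdot)$ may depend on $h$ and on the sequence. It suffices to show that every subsequence has a further subsequence along which
\begin{align}\label{eq:goal}
n\,\Lin\ge R(M;u,v)-\omega(13h^{1/4})-o(1)\,.
\end{align}
We therefore pass to subsequences freely.

\textbf{Step 1: Discretize the spectra.}
Given $s,s'\in[\sqrt h,\sqrt h+h)$, define for integers $k,l\ge0$
\begin{align*}
p_k\defeq\#\{i:\hat u_i>s+kh\}\,,\qquad q_l\defeq\#\{i:\hat v_i>s'+lh\}\,.
\end{align*}
These numbers are at most $n/h$, and only $\cO(1)$ of them are non-zero. By \eqref{eq:layer} and averaging over $(s,s')$, we can choose $s$ and $s'$ so that
\begin{align}\label{eq:discrete}
h^2\sum_{k,l}D(p_k,q_l)\le n\,\Lin=\cO(1)\,.
\end{align}
Let $\bar u_i\defeq h\,\#\{k:p_k\ge i\}$, $\bar v_i\defeq h\,\#\{l:q_l\ge i\}$, and $\bar M\defeq\diag(\bar u\odot\bar v)$. Then $0\le\hat u_i-\bar u_i\le2\sqrt h$ for all $i$, and $|s+\bar u_i-\hat u_i|\le h$ for $i\le p_0$. The same holds for $v$. Put $u^\flat_i\defeq\eps(s+\bar u_i)$ and $v_i^\flat\defeq\eps(s'+\bar v_i)$. We obtain
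\begin{align}\label{eq:steps}
\|\bar M-M\|_\op\le4\sqrt h\,,\qquad\sum_{i\le p_0}(u_i-u_i^\flat)^2\le h\,,\qquad\sum_{i\le q_0}(v_i-v_i^\flat)^2\le h\,.
\end{align}
By symmetry, assume $r\defeq p_0\le q_0$. Then $r<d$, and $\bar M$ vanishes beyond coordinate $r$. If $r=0$, then $R(\bar M;u,v)=0$ and \eqref{eq:goal} follows from Proposition~\ref{prop:R}. So let $r\ge1$.

\textbf{Step 2: Build common blocks.}
Write the first $r$ rows of $K$ in polar form $SW$. Here $S$ is $r\times r$ with $0\preceq S\preceq I$, and $W$ is $r\times d$ with $WW^\top=I$. The vectors
\begin{align*}
\tilde\xi\defeq(\xi_1,\dots,\xi_r)\,,\qquad\tilde\eta\defeq W\eta
\end{align*}
are each standard Gaussian in $\R^r$, and $\E\,\tilde\xi\tilde\eta^\top=S$. By \eqref{eq:discrete},
\begin{align*}
\|W-SW\|_*=\tr(I-S)\le\tr(I-S^2)\le D(p_0,q_0)=\cO(1)\,.
\end{align*}
Any two contractions satisfy $|\|A\|_\F^2-\|B\|_\F^2|\le2\|A-B\|_*$. Using \eqref{eq:discrete} again, we get
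\begin{align*}
\|I_pWI_q\|_\F^2=p\wedge q+\cO(1)\qquad\text{for all }p\in\{p_k\}\,,\ q\in\{q_l\}\,.
\end{align*}
Write $A\approx B$ if $\|A-B\|_\F=\cO(1)$. For such $p$ and $q$, Pythagoras' theorem yields
\begin{align}\label{eq:nested}
I_pWI_q\approx I_pW\ \ (p\le q)\,,\qquad I_pWI_q\approx WI_q\ \ (q\le p)\,,\qquad W^\top WI_q\approx I_q\ \ (q\le r)\,.
\end{align}

List the non-zero $p_k$ and the non-zero $q_l<r$, with multiplicity, as $t_1\le\dots\le t_J=r$. Define $r\times r$ matrices by $\Pi_j\defeq I_{t_j}$ if the $j$-th entry is some $p_k$, and $\Pi_j\defeq WI_{t_j}W^\top$ if it is some $q_l$. Set $t_0\defeq0$ and $\Pi_0\defeq0$. Then $0\preceq\Pi_j\preceq I$, $\Pi_J=I$, and $\tr\Pi_j=t_j+\cO(1)$. By \eqref{eq:nested}, $\Pi_i\Pi_j\approx\Pi_{i\wedge j}$. With $G_j\defeq\Pi_j-\Pi_{j-1}$ and $n_j\defeq t_j-t_{j-1}$, it follows that
\begin{align}\label{eq:G}
\|G_j\|_\op\le1\,,\qquad G_iG_j\approx\mathbf 1_{i=j}\,G_j\,,\qquad\tr(G_iG_j)=\mathbf 1_{i=j}\,n_j+\cO(\sqrt n)\,.
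\end{align}
We call $\{i:t_{j-1}<i\le t_j\}$ the $j$-th block.

\textbf{Step 3: Bound the deficit by displacements.}
For $p_k,q_l>0$, let $j(k,l)$ be the position in the list of $p_k$ if $p_k\le q_l$, and of $q_l$ otherwise. In the first case, $\|I_{p_k}KI_{q_l}\|_\F^2\le\|I_{p_k}SW\|_\F^2$. In the second case, it is at most $\|SWI_{q_l}\|_\F^2$. Either bound equals $\tr(\Pi_{j(k,l)}S^2)$, and $\tr\Pi_{j(k,l)}\le p_k\wedge q_l$. Hence $D(p_k,q_l)\ge\tr(\Pi_{j(k,l)}(I-S^2))$. Summing,
\begin{align*}
n\,\Lin\ge\tr\bigl(\tilde M\,(I-S^2)\bigr)\,,\qquad\tilde M\defeq h^2\sum_{k,l}\Pi_{j(k,l)}=\sum_jm_jG_j\succeq0\,,
\end{align*}
where $m_j\defeq h^2\,\#\{(k,l):j(k,l)\ge j\}$. If $i$ lies in the $j$-th block, then $j(k,l)\ge j$ exactly when $p_k\wedge q_l\ge i$. So $m_j=\bar M_{ii}$ on that block.

We now discard the few directions in which $\tilde\xi$ and $\tilde\eta$ are poorly correlated. Let $\Lambda$ be the spectral projection of $I-S$ for the interval $[0,n^{-1/2}]$, and let $\Gamma\defeq\Lambda(I-S)$. Since $\tr(I-S)=\cO(1)$,
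\begin{align*}
\operatorname{rank}(I-\Lambda)=\cO(\sqrt n)\,,\qquad\tr\Gamma=\cO(1)\,,\qquad\|\Gamma\|_\F=o(1)\,,\qquad I-S^2\succeq(2-n^{-1/2})\,\Gamma\,.
\end{align*}
The vector $\Lambda(\tilde\xi-\tilde\eta)$ has covariance $2\Gamma$. Using $G_j^2\approx G_j$, we arrive at
\begin{align}\label{eq:displacement}
n\,\Lin\ge2\sum_jm_j\tr(G_j^2\,\Gamma)-o(1)=\sum_jm_j\,\E\|G_j\Lambda(\tilde\xi-\tilde\eta)\|^2-o(1)\,.
\end{align}

\textbf{Step 4: Pass to the block radii.}
Along a subsequence, $J$ and the $m_j$ are constant and each $n_j/n$ converges. Call $j$ \emph{large} if the limit is positive. For large $j$, define
\begin{align*}
g_j\defeq\frac{\ip{\tilde\xi}{G_j\tilde\xi}-\tr G_j}{\sqrt{2n_j}}\,,\qquad g_j'\defeq\frac{\ip{\tilde\eta}{G_j\tilde\eta}-\tr G_j}{\sqrt{2n_j}}\,.
\end{align*}
By \eqref{eq:G}, each of the families $(g_j)$ and $(g_j')$ is asymptotically orthonormal in $L^2$.

The matrix $B_j\defeq\Lambda G_j^2\Lambda$ satisfies $\|B_j-G_j\|_\F=\cO(n^{1/4})$ and $\tr B_j=n_j+o(n)$. For $T>0$ and $y\ge-T$, we have $|\sqrt{T+y}-\sqrt T-y/(2\sqrt T)|\le y^2/T^{3/2}$. Apply this with $T=\tr B_j$ and $T+y=\ip{\tilde\xi}{B_j\tilde\xi}$, for which $\|y\|_{L^4}=\cO(\sqrt n)$. Doing the same for $\tilde\eta$, we get, in $L^2$,
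\begin{align*}
\|G_j\Lambda\tilde\xi\|=\sqrt{\tr B_j}+g_j/\sqrt2+o(1)\,,\qquad\|G_j\Lambda\tilde\eta\|=\sqrt{\tr B_j}+g_j'/\sqrt2+o(1)\,.
\end{align*}
In \eqref{eq:displacement}, drop the indices that are not large and use the reverse triangle inequality on the others. This gives
\begin{align}\label{eq:radii}
n\,\Lin\ge\sum_{j\text{ large}}m_j\,(1-\E\,g_jg_j')-o(1)\,.
\end{align}

\textbf{Step 5: Identify the contraction.}
Along a further subsequence, the Gram matrix of the $g_j$, the $g_j'$, $f/\sqrt2$ and $f'/\sqrt2$ converges. Realize the limit by vectors in $\ell^2$. We obtain two orthonormal families $(e_j)$ and $(e_j')$. Since $\Rad\to0$, both $f/\sqrt2$ and $f'/\sqrt2$ correspond to one unit vector $\phi$. Extend each family by one more orthonormal vector, so that
\begin{align*}
\phi=\sum_{j\text{ large}}x_je_j+x_\infty e_\infty=\sum_{j\text{ large}}y_je_j'+y_\infty e_\infty'\,,\qquad x_\infty,y_\infty\ge0\,.
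\end{align*}
The matrix $(\ip{e_j'}{e_k})_{j,k}$ is a contraction, and it maps the unit vector $x$ to the unit vector $y$. Set $m_\infty\defeq0$. By \eqref{eq:radii} and the definition of $R$,
\begin{align}\label{eq:finite}
n\,\Lin\ge R\bigl(\diag(m_j);x,y\bigr)-o(1)\,,
\end{align}
where $j$ now ranges over the large indices and $\infty$.

\textbf{Step 6: Complete the proof.}
It remains to compare $(x,y)$ with $(u,v)$. For large $j$, the covariance formula for Gaussian quadratic forms gives
\begin{align*}
y_j=\E[f'g_j']/\sqrt2+o(1)=\tr\bigl(W\diag(v)W^\top G_j\bigr)/\sqrt{n_j}+o(1)\,.
\end{align*}
By \eqref{eq:nested} with $p=r$, we have $WI_{q_l}\approx W$ whenever $q_l\ge r$. In particular, the entries $v_i$ with $i>q_0$ contribute $\cO(\eps)$ to $W\diag(v)W^\top$ in Frobenius norm. Moreover,
\begin{align*}
W\diag(v^\flat)\,I_{q_0}W^\top=\eps\Bigl(s'\,WI_{q_0}W^\top+h\sum_lWI_{q_l}W^\top\Bigr)=\sum_{j=1}^J\gamma_jG_j+\cO(\eps)\,.
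\end{align*}
Here $\gamma_j=\cO(\eps)$, and $\gamma_j$ is the value of $v^\flat$ on the $j$-th block whenever that block is non-empty. By \eqref{eq:steps}, $W\diag(v)W^\top$ is thus within $\sqrt h+o(1)$ of $\sum_j\gamma_jG_j$ in Frobenius norm. Bessel's inequality and \eqref{eq:G} give
\begin{align}\label{eq:bessel}
\sum_{j\text{ large}}(y_j-\sqrt{n_j}\,\gamma_j)^2\le h+o(1)\,.
\end{align}

Define a unit vector $v^*\in\R^d$ as follows. It equals $y_j/\sqrt{n_j}$ on each large block $j$, and zero on the other blocks. On the coordinates $i>r$, it is $y_\infty$ times the unit vector in the direction of $v_{>r}$ (any unit vector if $v_{>r}=0$). The blocks that are not large carry mass at most $\eps^2\,o(n)=o(1)$ of $\|v\|^2$. So \eqref{eq:steps} and \eqref{eq:bessel} give $\|(v^*-v)_{\le r}\|\le2\sqrt h+o(1)$. Since both vectors have norm one,
\begin{align*}
\|(v^*-v)_{>r}\|^2\le\bigl|\,y_\infty^2-\|v_{>r}\|^2\bigr|=\bigl|\,\|v^*_{\le r}\|^2-\|v_{\le r}\|^2\bigr|\le4\sqrt h+o(1)\,.
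\end{align*}
Hence $\|v^*-v\|\le4h^{1/4}+o(1)$.

Define $u^*$ from $x$ in the same way. The same argument applies, with $\diag(u_1,\dots,u_r)$ in place of $W\diag(v)W^\top$ and $\eps(sI+h\sum_kI_{p_k})$ as its approximation. It gives $\|u^*-u\|\le4h^{1/4}+o(1)$.

Finally, $\bar M$ equals $m_j$ on the $j$-th block and vanishes for $i>r$. Every sum that appears in \eqref{eq:Rint} is therefore the same for $(\diag(m_j),x,y)$ as for $(\bar M,u^*,v^*)$. By Proposition~\ref{prop:R} and \eqref{eq:steps}, eventually
\begin{align*}
R\bigl(\diag(m_j);x,y\bigr)=R(\bar M;u^*,v^*)\ge R(M;u,v)-\omega(13h^{1/4})\,.
\end{align*}
Together with \eqref{eq:finite}, this proves \eqref{eq:goal}. Letting $h\to0$ completes the proof.\qed

\end{document}
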